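# COUNTING VOTES OVER TIME: WHEN A LOOKUP TABLE IS THE BEST USE OF 1-BIT MOMENTA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdaSignSGD reduces each worker's momentum to a sign, counts the signs, and passes the current count through a lookup table. It forgets both the earlier counts and who cast each vote. We determine what these omissions cost under Gaussian gradient noise. With iterate averaging, a lookup table is as accurate as full-precision SGD on an explicit fraction of the data. For the best table, this fraction $e(\beta)$ is $2/\pi$ without momentum and tends to $2/(\pi\ln2)\approx0.918$ as the momentum coefficient $\beta$ approaches one. Our main result is a converse: with $N$ workers, no convergent optimizer that reads the counts exceeds $e(\beta)+O_\beta(1/N)$, whatever its memory. Voter identities do carry further information. As $\beta\to1$, they raise the optimal fraction to an explicit constant near $0.96$. An optimizer that keeps probing away from the minimizer can approach $1$ from counts alone. Momentum thus splits the classical one-bit constant $2/\pi$ into three, and a lookup table already attains the first.

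## 1 INTRODUCTION

Sign-based distributed optimizers send one bit per coordinate from each worker (Bernstein et al., 2019; Liu et al., 2024). AdaSignSGD (Anonymous, 2026) keeps the exact number of nonnegative local momenta and maps it to an update through a probit table. Its Lemma 2 shows that the underlying estimate attains the Fisher information in one round of votes. For one round of identically distributed workers, the count is a sufficient statistic.

Training uses many rounds, however, and momentum links them. Two workers who produce the counts $1,2,1$ may have voted $(+++)$ and $(-+-)$, or $(++-)$ and $(-++)$. A long run of equal votes suggests a large momentum. The count hides these runs, and the table ignores whatever trace of them remains in earlier counts. We therefore ask: *could an optimizer that remembers every vote learn more from the same bits than a lookup table does?*

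**Our approach.** We keep the workers' voting rule fixed and allow any optimizer downstream of it. The likelihood of a vote history is a Gaussian orthant probability with no useful closed form, so we do not evaluate it. For counts, we integrate by parts one step at a time and use the fact that exchanging two opposite votes leaves the count unchanged. For named votes, we decompose each momentum path into excursions from zero.

We prove three results. First, we compute the exact efficiency of every monotone odd table. Second, we show that unlimited memory of the counts improves on AdaSignSGD's table by at most $O_\beta(1/N)$. Third, we find the sharp high-momentum limit when votes keep their senders' names, and show that the convergence requirement cannot be removed from either converse.

## 2 RELATED WORK

**Sign-based optimization.** Convergence rates for distributed momentum-sign methods are given by Jiang et al. (2025) and Jiang & Zhang (2025). Finer analyses describe momentum-free signSGD (Compagnoni et al., 2025; Kim et al., 2026) or the mean response of a momentum sign (Dang et al., 2026). Averaging the votes, which is our linear table, appears in Distributed Lion (Liu et al., 2024). These works study particular update rules. Our converses apply to all convergent rules that read the same votes.

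**One-bit estimation.** The closest optimality theorem is due to Kipnis & Duchi (2022). When each Gaussian sample is encoded by one adaptively chosen bit, they show that the best efficiency is $2/\pi$ and that averaged sign descent attains it. This covers $\beta=0$. A momentum vote depends on all of a worker's earlier samples and falls outside their model.

**Signs of dependent data.** The number $e(\beta)$ is classical: it is the efficiency of the sample median of a Gaussian autoregression (Gastwirth & Rubin, 1975). Theorem 1 transfers it to an optimizer using the averaging argument of Polyak & Juditsky (1992). Moment calculations of this kind bound Fisher information from below (Stein et al., 2014). To our knowledge, the matching upper bound for counts and the exact limit for named votes are new.

**Fisher information of sums.** Johnson & Barron (2004) obtain $1/N$ convergence of Fisher information for sums with smooth densities. Nourdin et al. (2014) represent scores through Stein kernels. Our proof of Theorem 2 builds on these ideas, but treats lattice-valued processes under feedback, with $N$ fixed as the horizon grows.

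## 3 MOTIVATION: QUANTIZATION ERROR FORGETS FASTER THAN MOMENTUM

At a minimizer, a standardized stationary momentum $Z_t$ is Gaussian with lag-$k$ correlation $\beta^{|k|}$. By the arcsine law, its sign has correlation

$$\rho_k=\tfrac2\pi\arcsin\beta^{|k|}=\tfrac2\pi\big(\beta^{|k|}+\tfrac16\beta^{3|k|}+\cdots\big).$$

The first term comes from the part of the sign that is linear in $Z_t$. The rest is quantization error. At one step this error holds $36\%$ of the variance, but it decorrelates at least three times faster than the linear part. Summed over time, the linear part's share becomes

$$e(\beta):=\frac{\sum_{k\in\mathbb Z}\beta^{|k|}}{\sum_{k\in\mathbb Z}\arcsin\beta^{|k|}},\qquad e(0)=\frac2\pi,\qquad \lim_{\beta\to1}e(\beta)=\Big(\int_0^1\frac{\arcsin r}{r}\,dr\Big)^{-1}=\frac{2}{\pi\ln2}.\tag{1}$$

So only about $8\%$ of the information is lost at high momentum. The next section determines how much of that loss can be recovered.

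## 4 THE EFFICIENCY OF VOTE-DRIVEN OPTIMIZERS

### 4.1 WORKERS, OPTIMIZERS, AND EFFICIENCY

Fix $\beta\in[0,1)$ and $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)\succ0$. Starting from $\mathbf m_0^{(n)}=0$, worker $n\in\{1,\dots,N\}$ computes

$$\mathbf m_t^{(n)}=\beta\mathbf m_{t-1}^{(n)}+(1-\beta)\big(\nabla f(\boldsymbol\theta_t)+D\boldsymbol\xi_t^{(n)}\big),\qquad \mathbf b_t^{(n)}=\mathbb I[\mathbf m_t^{(n)}\ge0],\tag{2}$$

where the $\boldsymbol\xi_t^{(n)}$ are independent $\mathcal N(0,I_d)$ vectors. The count is $\mathbf c_t=\sum_n\mathbf b_t^{(n)}$. Except in Theorem 1, the objective is

$$f(\boldsymbol\theta)=\tfrac12(\boldsymbol\theta-\boldsymbol\theta^\star)^\top H(\boldsymbol\theta-\boldsymbol\theta^\star),$$

with $H\succ0$ and an unknown $\boldsymbol\theta^\star$ in a fixed ball $\mathcal B$.

An *optimizer* chooses $\boldsymbol\theta_t$ from a random seed and the votes before step $t$, and outputs $\widehat{\boldsymbol\theta}_T$ after $T$ steps. It may know $T,H,D,\beta,N,\mathcal B$ and use unlimited memory. It is *count-driven* if it sees only the counts. It is *convergent* if $T^{-1}\sum_{t\le T}\mathbb Ef(\boldsymbol\theta_t)\to0$ for every $\boldsymbol\theta^\star\in\mathcal B$. Its *efficiency* is

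$$\mathcal E:=\limsup_{T\to\infty}\frac{\operatorname{tr}(H^{-1}D^2)/(2NT)}{\sup_{\boldsymbol\theta^\star\in\mathcal B}\mathbb Ef(\widehat{\boldsymbol\theta}_T)}.\tag{3}$$

The numerator is the asymptotic risk of averaged full-precision SGD. Thus $\mathcal E$ is the fraction of the data that the optimizer effectively uses.

We write $\mathcal E_{\rm count}(N,\beta)$ for the supremum of $\mathcal E$ over convergent count-driven optimizers, and $\mathcal E_{\rm named}(N,\beta)$ for the supremum over all convergent optimizers.

### 4.2 WHAT A LOOKUP TABLE ACHIEVES

A *table* is a nonzero, nondecreasing map $h:\{0,\dots,N\}\to\mathbb R$ with $h(N-c)=-h(c)$. Viewed as a function of $N$ fair signs, it has a multilinear expansion. Let $W_j$ be the fraction of its second moment at degree $j$.

The *probit table* is AdaSignSGD's table with the lower probability clamp removed, so that a tie gives a zero update. For $N\le1/(2\epsilon_p)$, where $\epsilon_p$ is the clamp, this changes only the tie entry.

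**Theorem 1 (Efficiency of a table).** *Let $f$ be strongly convex with Lipschitz gradient and Hessian, and let $H=\nabla^2f(\boldsymbol\theta^\star)$. Run $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta_th(\mathbf c_t)$ with $\eta_t=\eta_1t^{-\alpha}$, $\eta_1>0$, and $\alpha\in(1/2,1)$. The average $\bar{\boldsymbol\theta}_T$ of the first $T$ iterates satisfies*

$$NT\,\mathbb E\big[(\bar{\boldsymbol\theta}_T-\boldsymbol\theta^\star)(\bar{\boldsymbol\theta}_T-\boldsymbol\theta^\star)^\top\big]\to\frac{H^{-1}D^2H^{-1}}{e_h},\qquad e_h=e(\beta)\,\frac{W_1\sum_{k\in\mathbb Z}\rho_k}{\sum_jW_j\sum_{k\in\mathbb Z}\rho_k^{\,j}}.\tag{4}$$

*On quadratics, the method is convergent and has efficiency $e_h$. Moreover $W_1e(\beta)\le e_h\le e(\beta)$, and $e_h=e(\beta)$ exactly when $h(c)\propto2c-N$. For the probit table, $e_h=e(\beta)-O(N^{-2})$.*

The running average is only a read-out and never enters the update.

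### 4.3 MEMORY OF THE COUNTS ADDS NOTHING IN THE LIMIT

**Theorem 2 (Optimality of lookup tables).** *For every $\beta\in[0,1)$ and $N\ge2$,*

$$e(\beta)\le\mathcal E_{\rm count}(N,\beta)\le e(\beta)+\frac{55}{(1-\beta)^2(N-1)}.\tag{5}$$

The converse covers server-side momentum, second-moment estimates, Newton steps, and maximum likelihood on the whole count history. At fixed $\beta$, none of them keeps an advantage over the probit table as $N$ grows.

### 4.4 NAMES AND PROBES ADD INFORMATION

Define

$$E_\star:=\frac{2\sqrt2}{\pi^2}\int_0^\infty\frac{e^{\ell/2}}{\sinh^{5/2}\ell}\Big(\int_0^\ell\sqrt{\cosh\ell-\cosh u}\;du\Big)^2d\ell.\tag{6}$$

Numerical quadrature gives $E_\star\approx0.96$.

**Theorem 3 (Value of voter identities).** *For every $N\ge1$ and $\beta\in(0,1)$,*

$$\mathcal E_{\rm named}(N,\beta)\le\frac{(1+\beta)\ln(1/\beta)}{2(1-\beta)}\,E_\star.\tag{7}$$

*As $\beta\to1$, $\mathcal E_{\rm named}(N,\beta)\to E_\star$ uniformly in $N$. Furthermore, $E_\star>2/(\pi\ln2)$.*

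For $\beta$ near one and $N$ sufficiently large, named votes are therefore strictly more useful than counts. At $N=1$ the count is the vote, so the upper bound in Equation 5 does need a finite-$N$ correction.

**Proposition 1 (Convergence is a real restriction).** *For every $N$, the supremum of $\mathcal E$ over all count-driven optimizers, convergent or not, tends to $1$ as $\beta\to1$.*

The optimizer in the proof oscillates deliberately, which sweeps the voting threshold through the slowly moving momenta.

## 5 NUMERICAL EVALUATION

Table 1 evaluates the formulas at the configuration used in most of AdaSignSGD's reported pretraining results.

Table 1: **Efficiency at $N=8$, $\beta=0.95$, $\epsilon_p=10^{-4}$.**

| Use of the votes | $W_1$ | Efficiency |
|---|---|---|
| Limit without momentum, for reference | – | 0.637 |
| Majority, with ties sent to zero | 0.823 | 0.882 |
| Probit table | 0.995 | 0.915 |
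| Linear table | 1 | 0.916 |
| Upper bound for every convergent optimizer (Equation 7) | – | 0.961 |

At these values Equation 5 is vacuous and Equation 7 is the useful converse. No convergent use of the same bits gains more than about $5\%$ in effective data over the probit table. The vote margin itself is worth under $4\%$ relative to majority. The much larger advantage over majority reported by Anonymous (2026) must come from effects outside this model.

## 6 CONCLUSION

Momentum votes retain far more information than one round suggests. With many workers, a lookup table extracts all that a convergent optimizer can obtain from their counts. Further gains require voter identities, persistent probing, or a different voting rule.

Our results are asymptotic in the horizon and assume identical workers with additive Gaussian noise, independent across coordinates. We do not know whether the gap in Theorem 2 vanishes uniformly in $\beta$.

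## REPRODUCIBILITY STATEMENT

Appendices A–C contain the proofs. No training experiments were run. Decimal efficiencies are numerical evaluations of Equations 1, 4, 6, and 7, and no proof depends on them.

## A EFFICIENCY OF LOOKUP TABLES

Throughout the appendices, $\|\cdot\|$ is the $L^2$ norm of a random variable. Constants may depend on the fixed problem data, including $N$ and $\beta$, but not on time or on $\boldsymbol\theta^\star\in\mathcal B$.

Extend the noise to all $t\in\mathbb Z$. For each worker and coordinate, suppressing their indices, set

$$Z_t=\sqrt{1-\beta^2}\sum_{k\ge0}\beta^k\xi_{t-k},\qquad\tau=\sqrt{\tfrac{1-\beta}{1+\beta}},\qquad x_{t}=\frac{\partial_if(\boldsymbol\theta_t)}{\tau\sigma_i}.$$

The processes $Z$ are independent and stationary, with unit variance. Note that $\tau^{-2}=\sum_k\beta^{|k|}$. Equation 2 becomes

$$b_t=\mathbb I[Z_t\ge y_t],\qquad y_t=\beta^tZ_0-(1-\beta)\sum_{k=1}^t\beta^{t-k}x_k.\tag{8}$$

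Let $\mathcal F_t$ contain the seed and the noise through step $t$. The threshold $y_t$ is $\mathcal F_{t-1}$-measurable, and $Z_t$ has bounded density given $\mathcal F_{t-1}$. Hence the actual vote is close to the *ideal vote* $\mathbb I[Z_t\ge0]$:

$$\Pr\big(b_t\ne\mathbb I[Z_t\ge0]\big)\le C\,\mathbb E|y_t|.\tag{9}$$

### A.1 LOCALIZATION

Write $u_t=h(c_t)$ and $U(z)=h(\#\{n:z_n\ge0\})$ for $z\in\mathbb R^N$. In this appendix, $Z_t$ collects all workers' variables, and $U$ acts coordinate by coordinate. The mean response

$$G(x)=\mathbb E\,h\big(\mathrm{Binomial}(N,\Phi(x))\big)$$

is odd and bounded, has bounded derivatives, and satisfies $G'>0$. Put $\kappa=G'(0)$.

For large $t$ and any integer $\ell\in[\ln^2t,20\ln^2t]$,

$$\big|\mathbb E[u_t\mid\mathcal F_{t-\ell}]-G(x_{t-\ell})\big|+\big|\mathbb E[U(Z_t)\mid\mathcal F_{t-\ell}]\big|\le C\ell\eta_t\big(1+|Z_0|+|Z_{t-\ell}|\big).\tag{10}$$

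Indeed, bounded updates give $|x_k|\le Ck$ and $|x_k-x_{t-\ell}|\le C\ell\eta_t$ for $t-\ell\le k\le t$. The moving average in Equation 8 is thus within $C\ell\eta_t$ of $x_{t-\ell}$. By monotonicity, $u_t$ lies between the two values

$$U\big(Z_t-\beta^tZ_0+(x_{t-\ell}\pm C\ell\eta_t)\mathbf 1\big).$$

Given $\mathcal F_{t-\ell}$, the law of $Z_t$ is $\mathcal N(\beta^\ell Z_{t-\ell},(1-\beta^{2\ell})I)$. Comparing Gaussian laws in total variation proves Equation 10.

**Lemma 1 (Localization).** *For all $\epsilon,p>0$, $\Pr(|\boldsymbol\theta_t-\boldsymbol\theta^\star|>t^{-\alpha/2+\epsilon})=O(t^{-p})$. Consequently, every $L^p$ norm of $\boldsymbol\theta_t-\boldsymbol\theta^\star$ is $O(t^{-\alpha/2+\epsilon})$.*

*Proof.* We may take $\epsilon$ small. Fix $c_0\in(0,1/2)$ and $\ell=\lceil\ln^2t\rceil$. Working backward from $t$, divide $[c_0t,t]$ into windows whose step sizes sum to between 1 and 2, discarding the remainder. Each window has $O(1/\eta_t)$ steps.

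Along each residue class modulo $\ell$, the variables $u_k-\mathbb E[u_k\mid\mathcal F_{k-\ell}]$ are bounded martingale differences. Apply Azuma's inequality, Equation 10, and Gaussian tail bounds. With probability $1-O(t^{-p})$, every partial sum of $\eta_k(u_k-G(x_k))$ in every window is at most $\delta:=t^{-\alpha/2+\epsilon/2}$ in magnitude. By Grönwall's inequality, the iterates then follow the Lipschitz flow $\dot{\boldsymbol\theta}=-G(x(\boldsymbol\theta))$ within $C\delta$ on each window.

The function $\varrho=\sqrt{f-\min f}$ is Lipschitz and comparable to $|\boldsymbol\theta-\boldsymbol\theta^\star|$. Since $xG(x)\ge c\min\{x^2,|x|\}$, the flow satisfies $\dot\varrho\le-c\min\{\varrho,1\}$. One window therefore maps $\varrho$ to at most

$$\varrho-c'\min\{\varrho,1\}+C\delta.$$

Initially $\varrho\le C_1+C_1(c_0t)^{1-\alpha}$, and there are at least $c_1t^{1-\alpha}$ windows, where $c',c_1,C_1$ do not depend on $c_0$. For small $c_0$, the first half of the windows brings $\varrho$ below 1. The second half contracts it to $O(\delta)$. The moment bounds follow because $|\boldsymbol\theta_t|\le Ct$. □

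### A.2 PROOF OF THEOREM 1

Define the remainder $r_t=u_t-U(Z_t)-\kappa x_t$. Equation 9 and Lemma 1 give $\|r_t\|^2=O(t^{-\alpha/2+\epsilon})$.

Take $\ell=\lceil\ln^2T\rceil$ and $T^{1/4}\le t\le T$. Equation 10, Lemma 1, and $|G(x)-\kappa x|\le Cx^2$ give

$$\|\mathbb E[r_t\mid\mathcal F_{t-\ell}]\|=O(t^{-\alpha+2\epsilon}).$$

For small $\epsilon$, these norms sum to $o(\sqrt T)$. The differences $r_t-\mathbb E[r_t\mid\mathcal F_{t-\ell}]$ are orthogonal at distance $\ell$ or more, so their sum has second moment at most $2\ell\sum_t\|r_t\|^2=o(T)$. The first $T^{1/4}$ terms contribute $O(T^{1/4})$. Thus $\|\sum_{t\le T}r_t\|=o(\sqrt T)$.

Summation by parts in $u_t=(\boldsymbol\theta_t-\boldsymbol\theta_{t+1})/\eta_t$ gives $\|\sum_tu_t\|=O(T^{\alpha/2+\epsilon})=o(\sqrt T)$. Replacing $\sum_t\nabla f(\boldsymbol\theta_t)$ by $H\sum_t(\boldsymbol\theta_t-\boldsymbol\theta^\star)$ costs $O(T^{1-\alpha+2\epsilon})$ in $L^2$. Therefore

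$$H(\bar{\boldsymbol\theta}_T-\boldsymbol\theta^\star)=-\frac{\tau}{\kappa T}D\sum_{t\le T}U(Z_t)+o_{L^2}(T^{-1/2}).$$

The coordinates of the sum are independent and centered. Normalize $\mathbb EU^2=1$. The multilinear expansion and independence of workers give

$$\mathbb E[U(Z_0)U(Z_k)]=\sum_jW_j\rho_k^{\,j},\qquad\kappa^2=\tfrac2\pi NW_1.$$

Since $e(\beta)=2/(\pi\tau^2\sum_k\rho_k)$, Equation 4 follows. Lemma 1 gives convergence. The bounds on $e_h$ and the equality case follow from $0\le\rho_k\le1$ and $\rho_0=1$.

Finally, the probit table is $\chi((2c-N)/N)$ for a fixed bounded odd function $\chi$, smooth near zero, with $\chi'(0)>0$. Hence $|\chi(y)-\chi'(0)y|\le C|y|^3$, which gives $1-W_1=O(N^{-2})$. □

## B THE INFORMATION IN A COUNT HISTORY

Let $\mathcal T$ be the sigma-field generated by the seed and everything the optimizer sees. Put $\mathbf X=\sum_{t\le T}\sum_n\boldsymbol\xi_t^{(n)}$. For a convergent optimizer, Equation 8 implies

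$$\frac1T\sum_{t\le T}\mathbb E|y_t|\to0.\tag{11}$$

**Lemma 2 (From information to risk).** *Suppose that, for every $\boldsymbol\theta^\star\in\mathcal B$ and every unit vector $\mathbf v$,*

$$\limsup_{T\to\infty}\frac{\|\mathbb E[\langle\mathbf v,\mathbf X\rangle\mid\mathcal T]\|^2}{NT}\le\bar e.$$

*Then $\mathcal E\le\bar e$.*

*Proof.* Set $\vartheta=-D^{-1}H\boldsymbol\theta^\star$. The transcript is a fixed function of the seed and the samples $\vartheta+\boldsymbol\xi_t^{(n)}$. Its score is therefore $\mathbb E[\mathbf X\mid\mathcal T]$, and its Fisher matrix satisfies $I_T(\vartheta)\preceq NT\,I_d$.

Choose a smooth prior supported on the image of $\mathcal B$, with finite Fisher matrix $J$. The van Trees inequality (see Gill & Levit, 1995) bounds the Bayes error matrix of any estimator of $\vartheta$ below by $(\mathbb E_{\rm prior}I_T+J)^{-1}$. The hypothesis and the reverse Fatou lemma give $\mathbb E_{\rm prior}I_T\preceq(\bar e+o(1))NT\,I_d$. The claim follows from $f(\widehat{\boldsymbol\theta})=\frac12(\widehat\vartheta-\vartheta)^\top DH^{-1}D(\widehat\vartheta-\vartheta)$. □

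The lower bound in Theorem 2 comes from the linear table. For the upper bound, fix a convergent count-driven optimizer and one coordinate.

### B.1 SPLITTING THE SCORE INTO LOCAL TERMS

Let $s_t=\operatorname{sgn}Z_t$ and $\lambda=\sqrt{\pi/2}\,e(\beta)$. Because $\mathbb E[Z_js_0]=\sqrt{2/\pi}\,\beta^{|j|}$,

$$\sum_{j\in\mathbb Z}\mathbb E[(Z_j-\lambda s_j)s_0]=0,\qquad\tau^2\lambda^2\sum_k\rho_k=e(\beta).\tag{12}$$

With $\varphi$ the standard normal density, define

$$\psi(z)=1-\lambda\,\frac{1-\Phi(|z|)}{\varphi(z)}.$$

This function is Lipschitz and solves the Stein equation $z\psi(z)-\psi'(z)=z-\lambda\operatorname{sgn}z$. The fraction lies in $(0,\sqrt{\pi/2}\,]$, so $|\psi|\le1$.

Given its values at all other times, $Z_t$ is Gaussian with mean and variance

$$M_t=\frac{\beta(Z_{t-1}+Z_{t+1})}{1+\beta^2},\qquad\varsigma^2=\frac{1-\beta^2}{1+\beta^2}.$$

Call this conditional density $\varphi_t$, and set $\Xi_t=(Z_t-M_t)/\varsigma^2$. Define

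$$K_t(z)=\psi(z)+\sum_{j\ne t}\beta^{|t-j|}\psi(Z_j),\qquad\Delta_t=K_t(Z_t)\,\Xi_t-\psi'(Z_t).$$

Then $|K_t|\le\tau^{-2}$. Direct substitution gives $\sum_{t\in\mathbb Z}\beta^{|t-j|}\Xi_t=Z_j$.

By the Stein equation, $\sum_{t\le T}\Delta_t$ and $\sum_{t\le T}(Z_t-\lambda s_t)$ differ only by terms $\pm\beta^{|t-j|}\psi(Z_j)\Xi_t$ in which exactly one of $t,j$ lies in $[1,T]$. These terms have total $L^2$ norm $O(1)$. The recursion for $Z$ also gives $\sum_{t\le T}\xi_t=\tau\sum_{t\le T}Z_t+O_{L^2}(1)$. Summing over workers,

$$X=\tau\sum_{t\le T}\sum_n\big(\lambda s_t^{(n)}+\Delta_t^{(n)}\big)+O_{L^2}(1).\tag{13}$$

### B.2 EXCHANGING TWO VOTES

For $1\le t\le T$, let $\mathcal G_t$ be generated by the seed and all $Z$ variables except the $N$ variables at time $t$ in this coordinate. The thresholds at time $t$ are $\mathcal G_t$-measurable. Once $c_t$ is also known, Equation 8 determines all later counts recursively. Hence

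$$\mathcal T\subset\mathcal G_t\vee\sigma(c_t).\tag{14}$$

For worker $n$, abbreviate $b=b_t^{(n)}$ and set

$$p=\Pr(b=1\mid\mathcal G_t),\qquad q=1-p,\qquad w=K_t(y_t)\varphi_t(y_t).$$

As a function of $Z_t$, $\Delta_t\varphi_t=-(K_t\varphi_t)'$. The workers are independent given $\mathcal G_t$. Integrating on either side of the threshold therefore yields

$$\mathbb E\big[\Delta_t^{(n)}\mid\mathcal G_t,b_t^{(1)},\dots,b_t^{(N)}\big]=w\Big(\frac bp-\frac{1-b}q\Big).\tag{15}$$

Use primes for a second worker $n'$. The outcomes $(b,b')=(1,0)$ and $(0,1)$ have conditional probabilities $pq'$ and $qp'$, and they give the same count. Thus

$$\mathbb E\Big[\frac{b(1-b')}{pq'}-\frac{(1-b)b'}{qp'}\;\Big|\;\mathcal G_t,c_t\Big]=0.\tag{16}$$

Let $\omega>0$ be the value of $\mathbb E[pq]$ at threshold zero. Multiply the variable in Equation 16 by $wp'q'/\omega$ and subtract it from the right side of Equation 15. The result is

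$$Q_t^{nn'}=\frac{wb}{p}\Big(1-\frac{p'(1-b')}{\omega}\Big)-\frac{w(1-b)}{q}\Big(1-\frac{q'b'}{\omega}\Big).\tag{17}$$

The inequality $\varphi(z)/(1-\Phi(z))\le1+\max\{z,0\}$ shows that, for any thresholds,

$$|Q_t^{nn'}|\le C\big(1+|\Xi_t^{(n)}|\big).\tag{18}$$

Put $Q_t=\frac1{N-1}\sum_{n\ne n'}Q_t^{nn'}$, summing over ordered pairs. Equations 14–16 give

$$\mathbb E\Big[\sum_n\Delta_t^{(n)}\;\Big|\;\mathcal T\Big]=\mathbb E[Q_t\mid\mathcal T],\qquad\mathbb E[Q_t^{nn'}\mid\mathcal G_t]=0.\tag{19}$$

### B.3 REMOVING THE FEEDBACK

A bar denotes the same variable computed with all thresholds equal to zero. It is also centered given $\mathcal G_t$.

**Lemma 3.** $\|\sum_{t\le T}(Q_t-\bar Q_t)\|^2=o(T)$.

*Proof.* For $k\le t-2$, the variables $Q_k$ and $\bar Q_k$ depend on time $t$ only through the terms $\beta^{t-k}\psi(Z_t^{(n)})$ in $K_k$. Their remaining parts are $\mathcal G_t$-measurable, and so are orthogonal to $Q_t-\bar Q_t$. The bound behind Equation 18 then gives

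$$\big|\mathbb E[(Q_k-\bar Q_k)(Q_t-\bar Q_t)]\big|\le C\beta^{t-k}\|Q_t-\bar Q_t\|.$$

Using Cauchy–Schwarz for $k\in\{t-1,t\}$, the second moment in the lemma is at most $C\sum_t\|Q_t-\bar Q_t\|$.

Almost surely, Equation 17 is continuous in the thresholds at zero. Equation 18, dominated convergence, and stationarity yield a function $\varepsilon(\delta)$, tending to zero with $\delta$, such that

$$\|Q_t-\bar Q_t\|\le\varepsilon(\delta)+C\Pr\big(\max_n|y_t^{(n)}|>\delta\big)^{1/4}\quad\text{for all }t.$$

Average over $t$, apply Equation 11, and let $\delta\to0$. □

### B.4 THE REMAINDER HAS NO SINGLE-WORKER COMPONENT

At threshold zero, $w$ is centered. Indeed, Gaussian integration by parts and Equation 12 give

$$\mathbb Ew=\varphi(0)\sum_j\beta^{|j|}\,\mathbb E[\psi(Z_j)\mid Z_0=0]=\sum_j\mathbb E\big[(Z_j-\lambda s_j)\mathbb I[Z_0\ge0]\big]=0.$$

Both parentheses in Equation 17 are centered by the definition of $\omega$. So $\bar Q_t^{nn'}$ is a sum of products of a centered function of worker $n$ and a centered function of worker $n'$. It is orthogonal to every function of one worker and to the terms from every other unordered pair. Hence

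$$\Big\|\lambda\sum_{t,n}s_t^{(n)}+\sum_t\bar Q_t\Big\|^2\le NT\lambda^2\sum_k\rho_k+\frac{2N}{N-1}\Big\|\sum_t\bar Q_t^{12}\Big\|^2.\tag{20}$$

Let $\Lambda^2=\mathbb E[\varphi_t(0)^2/(pq)]/\omega$. Each parenthesis in Equation 17 has variance at most $1/\omega$, so $\|\bar Q_t^{12}\|\le\tau^{-2}\Lambda$. For $k\le t-2$, the part of $\bar Q_k^{12}$ involving time $t$ has norm at most $\beta^{t-k}\Lambda$. The orthogonality used in Lemma 3 now gives

$$\Big\|\sum_t\bar Q_t^{12}\Big\|^2\le T\Lambda^2\Big(3\tau^{-4}+2\tau^{-2}\sum_{k\ge2}\beta^k\Big)\le4T\tau^{-4}\Lambda^2.$$

To bound $\Lambda$, write $p=\Phi(\zeta)$ and $\varphi_t(0)=\varphi(\zeta)/\varsigma$, where $\zeta=M_t/\varsigma$ is a centered Gaussian. Pólya's inequality states that $\Phi(\zeta)\Phi(-\zeta)\ge\frac14e^{-2\zeta^2/\pi}$. Together with $\mathbb Ee^{-c\zeta^2}=(1+2c\operatorname{Var}\zeta)^{-1/2}$, it yields

$$\varsigma^2\Lambda^2\le\frac8\pi\,\frac{\mathbb Ee^{-(1-2/\pi)\zeta^2}}{\mathbb Ee^{-2\zeta^2/\pi}}\le\frac8\pi\sqrt{\frac2{\pi-2}}<3.4.$$

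*Proof of Theorem 2.* By Equations 13 and 19 and Lemma 3, $\mathbb E[X\mid\mathcal T]$ equals $\tau$ times the conditional expectation of the variable in Equation 20, up to $o_{L^2}(\sqrt T)$. Those variables are independent and centered across coordinates. Conditional expectation contracts $L^2$, so for every unit $\mathbf v$,

$$\limsup_{T\to\infty}\frac{\|\mathbb E[\langle\mathbf v,\mathbf X\rangle\mid\mathcal T]\|^2}{NT}\le e(\beta)+\frac{8\Lambda^2}{\tau^2(N-1)}\le e(\beta)+\frac{27.2\,(1+\beta^2)}{(1-\beta)^2(N-1)}.$$

Lemma 2 completes the proof. □

## C NAMED VOTES AND PROBING

Put $\gamma=\ln(1/\beta)$, so that $\tau^2=\tanh(\gamma/2)$. Realize $Z_t$ as $O_{\gamma t}$, where $O$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|u-u'|}$. Let $Y_S=\int_0^SO_u\,du$, and let $\mathcal S_S$ be generated by the signs of $O$ on $[0,S]$.

### C.1 THE INFORMATION IN A CONTINUOUS SIGN PATH

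**Lemma 4 (Excursion formula).** *As $S\to\infty$, both $\|\mathbb E[Y_S\mid\mathcal S_S]\|^2$ and $\|\mathbb E[Y_S\mid\mathcal S_S,O_0,O_S]\|^2$ equal $2E_\star S+o(S)$. Moreover, $E_\star>2/(\pi\ln2)$.*

*Proof.* We use Itô's excursion decomposition (see Salminen et al., 2007). Given the zero set, the excursions are independent, and the law of each depends only on its length. By symmetry their signs are fair. Let $a(\ell)$ be the mean unsigned area of an excursion of length $\ell$.

The sign path almost surely determines the zero set. Both conditional expectations therefore equal $\sum\pm a(\ell)$, taken over the complete excursions in $[0,S]$, plus the conditional expectation of the incomplete end pieces.

Given $O_0=x>0$, we have $O_u=e^{-u}(x+B_{e^{2u}-1})$ for a Brownian motion $B$. The first zero thus has density

$$f_x(u)=\frac{2xe^{2u}}{\sqrt{2\pi}\,(e^{2u}-1)^{3/2}}\exp\Big(-\frac{x^2}{2(e^{2u}-1)}\Big).$$

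By reversibility and the Markov property, $|O_0|$ and the distances $u,u'$ to the neighboring zeros have joint density

$$2\varphi(x)f_x(u)f_x(u')=\nu(\ell)\,\sqrt{\frac2\pi}\,\frac{x^2}{V^{3/2}}\,e^{-x^2/(2V)},$$

where

$$\ell=u+u',\qquad V=\frac{\cosh\ell-\cosh(u-u')}{\sinh\ell},\qquad\nu(\ell)=\frac{e^{\ell/2}}{\sqrt2\,\pi\sinh^{3/2}\ell}.$$

The factor after $\nu(\ell)$ is a probability density in $x>0$ with mean $\sqrt{8V/\pi}$. By stationarity, excursions of length $\ell$ begin at rate $\nu(\ell)\,d\ell$. Integrating the mean height along an excursion gives

$$a(\ell)=\sqrt{\frac{8}{\pi\sinh\ell}}\int_0^\ell\sqrt{\cosh\ell-\cosh u}\;du.$$

Since $\nu$ has an exponential tail, the end pieces are $O_{L^2}(1)$. Since the signs are independent and fair,

$$\Big\|\sum\pm a(\ell)\Big\|^2=\int_0^S(S-\ell)\,a(\ell)^2\nu(\ell)\,d\ell=2E_\star S+o(S).$$

Finally, compute the long-run variance of $\int\operatorname{sgn}O$ and its long-run covariance with $Y_S$, once by excursions and once from correlations. This gives

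$$\int\ell^2\nu=\int_{\mathbb R}\tfrac2\pi\arcsin e^{-|u|}\,du=2\ln2,\qquad\int\ell\,a\,\nu=2\sqrt{2/\pi}.$$

The ratio $a(\ell)/\ell$ is positive and tends to zero as $\ell\to0$, so it is not constant. Strict Cauchy–Schwarz yields $2E_\star=\int a^2\nu>(8/\pi)/(2\ln2)$. □

### C.2 THE CONVERSE IN THEOREM 3

Split time into blocks of $L$ steps, and let $X_j$ be the contribution of block $j$ to $\langle\mathbf v,\mathbf X\rangle$. A final partial block contributes $O_{L^2}(1)$.

Enlarge $\mathcal T$ to $\mathcal H$ by revealing all $Z$ variables at times $0,L,2L,\dots$. Let $\mathcal H_j$ be the part revealed by time $jL$. Later observations are functions of $\mathcal H_j$ and independent noise, so $\mathbb E[X_j\mid\mathcal H]=\mathbb E[X_j\mid\mathcal H_j]$. These variables are martingale differences. Hence

$$\|\mathbb E[\langle\mathbf v,\mathbf X\rangle\mid\mathcal T]\|^2\le\sum_j\|\mathbb E[X_j\mid\mathcal H_j]\|^2+o(T).\tag{21}$$

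We next replace the votes in block $j$ by ideal votes. Let $\delta_j$ be the probability that any of them differ, and let $X_j^R$ be $X_j$ clipped to $[-R,R]$. The best predictor of $X_j^R$ from one set of votes can be applied to the other set. So the two minimal root-mean-square errors for $X_j$ differ by at most

$$2\|X_j-X_j^R\|+2R\sqrt{\delta_j}.$$

Each term in Equation 21 is $NL$ minus the minimal mean-square error. By Equations 9 and 11, the average of the $\delta_j$ tends to zero. Letting $T\to\infty$ and then $R\to\infty$ shows that the replacement costs $o(T)$.

With ideal votes, the Markov property and independence reduce each term to

$$N\,\Big\|\mathbb E\Big[\sum_{t\le L}\xi_t\;\Big|\;Z_0,Z_L,s_1,\dots,s_L\Big]\Big\|^2.\tag{22}$$

Given the sampled path $Z$, the integral of $O$ over step $t$ has mean $\tau^2(Z_{t-1}+Z_t)$. Therefore

$$\sum_{t\le L}\xi_t=\frac1{2\tau}\,\mathbb E[Y_{\gamma L}\mid Z]+O_{L^2}(1),$$

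uniformly in $L$. The sampled signs are $\mathcal S_{\gamma L}$-measurable. By the tower property and Lemma 4, Equation 22 is at most $NL\,\gamma E_\star/(2\tau^2)+o(L)$. Let $L\to\infty$ and apply Lemma 2 to obtain Equation 7. □

### C.3 ATTAINING THE LIMITS

Set $Y_S^\circ=Y_S+O_0+O_S$. Then $\operatorname{Cov}(O_u,Y_S^\circ)=2$ for all $u\in[0,S]$.

**Lemma 5 (Block decoder).** *Let $S\ge1$, $L=\lceil(S+\sqrt S)/\gamma\rceil$, and $z_1,\dots,z_L\in\mathbb R$. Let $g$ be a function of the bits $\mathbb I[Z_t\ge z_t]$, $1\le t\le S/\gamma$, with $\operatorname{Cov}(g,Y_S^\circ)\ne0$. For every $N$, some optimizer has efficiency at least*

$$\frac{\operatorname{Cov}(g,Y_S^\circ)^2}{4\tau^2L\operatorname{Var}g}\,\tanh(\sqrt S/2).\tag{23}$$

*It is convergent if all $z_t=0$, and count-driven if $g$ is affine in the bits.*

*Proof.* Run the linear table with $\alpha=3/4$ for $T_0=\lceil\sqrt T\rceil$ steps, and call the last iterate $\widetilde{\boldsymbol\theta}$. Put $\mathbf x=\tau^{-1}D^{-1}H(\widetilde{\boldsymbol\theta}-\boldsymbol\theta^\star)$. By Lemma 1, $|\mathbf x|\le T^{-1/8}$ except with probability smaller than every power of $T$. All iterates and outputs below are polynomially bounded, so such events do not affect the asymptotic risk.

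Extend $z_t$ periodically, and from then on play

$$\boldsymbol\theta_t=\widetilde{\boldsymbol\theta}-\frac{\tau(z_t-\beta z_{t-1})}{1-\beta}H^{-1}D\mathbf 1.$$

By Equation 8, the thresholds in coordinate $i$ approach $z_t-x_i$ geometrically. Let $Z'$ be driven by the same noise after $T_0$, from an independent stationary start. Then $Z'$ is independent of $\mathbf x$, and $Z_t-Z'_t$ decays geometrically. Outside another negligible event, every vote after step $2T_0$ equals $\mathbb I[Z'_t+x_i\ge z_t]$.

Let $F(x)$ be the mean of $g$ when the path is shifted by $x$. It is smooth, and the Cameron–Martin formula gives $F'(0)=\frac12\operatorname{Cov}(g,Y_S^\circ)$. Let $\bar g_i$ be the average of $g$ over workers and the remaining complete periods.

Gebelein's inequality and the Markov property bound the correlation between functions of two path segments by $e^{-u}$, where $u$ is the gap between them. Windows $j$ periods apart have gap at least $j\sqrt S$. Given $\mathbf x$, the averages formed from $Z'$ are therefore independent across coordinates, with means $F(x_i)$ and variances at most

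$$(1+o(1))\,\frac{L\operatorname{Var}g}{NT}\coth(\sqrt S/2).$$

Invert $F$ on $[-T^{-1/8},T^{-1/8}]$ and extend the inverse linearly. Its slope is $(1+o(1))/F'(0)$ everywhere. Apply it to each $\bar g_i$ to obtain $\widehat{\mathbf x}$, and output $\widetilde{\boldsymbol\theta}-\tau H^{-1}D\widehat{\mathbf x}$. The error is $\tau H^{-1}D(\mathbf x-\widehat{\mathbf x})$, which gives Equation 23.

If all $z_t=0$, Lemma 1 gives convergence. If $g$ is affine, its average over workers depends only on the counts. □

*Completion of Theorem 3.* Take $z_t=0$, and let $g$ be the conditional expectation of $Y_S^\circ$ given the sampled signs. Then $\operatorname{Cov}(g,Y_S^\circ)=\operatorname{Var}g$.

Functions of finitely many signs are dense in $L^2(\mathcal S_S)$. Each is approximated in $L^2$ by moving its times to the nearest grid points. Hence

$$\liminf_{\beta\to1}\operatorname{Var}g\ge\|\mathbb E[Y_S^\circ\mid\mathcal S_S]\|^2=2E_\star S+o(S).$$

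Also $4\tau^2L\to2(S+\sqrt S)$. Let $\beta\to1$ and then $S\to\infty$ in Equation 23. The resulting lower bound is $E_\star$, which matches the limit of Equation 7. Neither bound depends on $N$. □

*Proof of Proposition 1.* Let $z_t$ cycle through $K$ equally spaced levels in $[-R,R]$, and take the affine statistic

$$g=R\gamma\sum_{t\le S/\gamma}\big(2\,\mathbb I[Z_t\ge z_t]-1\big).$$

For each level $z$, the map $u\mapsto\operatorname{sgn}(O_u-z)$ is continuous in $L^2$. So as $\beta\to1$, $g$ converges in $L^2$ to

$$\int_0^S\frac RK\sum_{k\le K}\operatorname{sgn}(O_u-z_k)\,du.$$

As $K\to\infty$ and then $R\to\infty$, this converges in $L^2$ to $Y_S$. We have $\operatorname{Cov}(Y_S,Y_S^\circ)=2S$ and $\operatorname{Var}Y_S\le2S$. Thus the limit of Equation 23 is at least

$$\frac{S}{S+\sqrt S}\tanh(\sqrt S/2),$$

which tends to 1 as $S\to\infty$. Lemma 2 with $\bar e=1$ gives the reverse inequality. □
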